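# Cluster Sets of Projection and Contraction Methods and Curves of Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of Sun's projection and contraction methods are bounded whenever a Minty solution exists, but they need not converge. Their cluster set is studied when a Minty solution exists, the mapping is continuous and quasimonotone, and the feasible set has interior points. If the iterates do not converge, the cluster set contains a spherical continuum of constant width. In $R^2$, it is a circle. In $R^3$, for a Lipschitz mapping and the second of Sun's two search directions, it is a spherical Jordan curve of constant width. Conversely, every smooth spherical 2-transnormal curve in $R^3$ is a cluster set. For smooth closed curves of diameter less than $\sqrt2$ on the unit sphere of $R^3$, constant width is necessary and sufficient.

**Key Words.** Projection equations, variational inequalities, quasimonotonicity, cluster points, constant width.

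## 1. Introduction

Let $X\subset R^n$ be a closed convex set with nonempty interior, let $F:X\to R^n$ be continuous, and let $\Pi_X$ be the Euclidean projection onto $X$. For $\beta>0$, put
$$E(x,\beta)=x-\Pi_X[x-\beta F(x)].$$
The solution set $X^*$ of the projection equation $E(x,1)=0$ is that of the variational inequality defined by $F$ and $X$. It contains the closed convex set of Minty solutions,
$$Y=\{z\in X\mid F(y)^T(y-z)\ge0\ \text{ for all } y\in X\}.$$
We also write
$$Z=\{x\in X\mid F(x)=0\}\setminus Y,\qquad q=n-\dim Y .$$

**Definition 1.1.**

(i) $F$ is quasimonotone if $F(y)^T(x-y)>0$ implies $F(x)^T(x-y)\ge0$, for all $x,y\in X$.

(ii) A continuum is a nonempty compact connected set. It is spherical if it lies on a sphere. A continuum $M$ with more than one point has constant width if $\max_{b\in M}\|a-b\|=\operatorname{diam}M$ for every $a\in M$.

(iii) A smooth embedded closed curve in $R^3$ is 2-transnormal if each of its normal planes meets it in exactly two points and is normal to it at both (Ref. 2).

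For plane Jordan curves, (ii) is the classical notion of constant width.

Sun (Ref. 1, Theorems 3.2 and 4.1) proved two statements about his projection and contraction (PC) methods. If $Y=X^*\neq\emptyset$, the iterates converge. If $F$ is pseudomonotone relative to just one solution, that is, if $Y\ne\emptyset$, they are bounded and $\liminf\operatorname{dist}(x^k,X^*)=0$. We ask what the set $C$ of cluster points can be in the second case.

Later work has aimed at making $C$ a single point. Ye and He (Ref. 3) achieved this by changing the method so that it keeps all earlier cuts. For extragradient-type methods without such memory and quasimonotone $F$, Liu and Yang (Ref. 4) proved convergence when $Z$ is finite. General facts on Fejér monotone sequences show that $C$ is a spherical continuum, and a point if $q\le1$; see Ostrowski (Ref. 5) and Bauschke, Dao, and Moursi (Ref. 6). In continuous time, bounded gradient curves of quasiconvex functions have finite length (Ref. 7), and contraction semigroups act isometrically on their limit sets (Ref. 8). Neither structure is available for a general quasimonotone mapping, and we know of no earlier description of $C$ in that case.

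If only $Y\neq\emptyset$ is assumed, every spherical continuum occurs, at least for relaxation factors above 1. Quasimonotonicity makes $C$ much more rigid. It forbids two points that move along $C$ with the iterates from receding from each other at the same time, and this produces constant width. As a consequence, the finiteness of $Z$ can be replaced by the absence of spherical continua of constant width in $Z$. In $R^2$ only circles have to be excluded, and in $R^3$ only Jordan curves of constant width.

Section 2 recalls the methods. Section 3 treats arbitrary dimension, and Section 4 the cases $q=2$ and $q=3$. Section 5 constructs problems with prescribed cluster sets. Section 6 states what remains open.

## 2. Basic Preliminaries

Fix $\eta,\alpha\in(0,1)$ and a sequence $\gamma_k\in[\Delta_1,\Delta_2]\subset(0,2)$. The following is an equivalent description of the methods of Ref. 1.

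**PC Method.** Choose $x^0\in X$. While $x^k\notin X^*$, perform the following steps.

*Step 1.* For $\beta>0$, put
$$Q(\beta)=\beta\,[F(x^k)-F(x^k-E(x^k,\beta))]^TE(x^k,\beta)\,/\,\|E(x^k,\beta)\|^2 .$$
Let $\bar\beta=1$ if $Q(1)\le1-\eta$, and $\bar\beta=(1-\eta)/Q(1)$ otherwise. Let $\beta_k$ be the largest of $\bar\beta,\bar\beta\alpha,\bar\beta\alpha^2,\dots$ such that
$$Q(\beta_k)\le1-\eta. \tag{1}$$
Put $e^k=E(x^k,\beta_k)$ and $y^k=x^k-e^k$.

*Step 2.* Take one of the directions
$$g^k=F(y^k), \tag{2}$$
$$g^k=F(y^k)-F(x^k)+e^k/\beta_k. \tag{3}$$

*Step 3.* With $\rho_k=(e^k)^Tg^k/\|g^k\|^2$, set
$$x^{k+1}=\Pi_X[x^k-\gamma_k\rho_kg^k].$$

We use the following facts from Ref. 1 (Lemma 2.3, Theorem 2.1, and formulas (21)–(24) there). Step 1 terminates. We have $\|e^k\|\ge\beta_k\|E(x^k,1)\|$. The $\beta_k$ are bounded away from zero while $x^k$ ranges over a compact subset of $X\setminus X^*$.

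Throughout, $Y\neq\emptyset$ and the sequence $\{x^k\}$ is infinite. Define
$$H_k=\{z\in X\mid F(y^k)^T(y^k-z)\ge0\}\supset Y,\qquad \sigma_k=(e^k)^Tg^k/\|g^k\|.$$

**Lemma 2.1.** We have $F(y^k)\ne0$, $\sigma_k>0$, and
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma_k(2-\gamma_k)\sigma_k^2,\qquad z\in H_k. \tag{4}$$
The sequence $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$, and $e^k\to0$. If $F$ is Lipschitz continuous on bounded subsets of $X$ and (3) is used, then
$$\sum_k\|e^k\|^2<\infty. \tag{5}$$

**Proof.** The vector $e^k/\beta_k-F(x^k)$ is an outer normal to $X$ at $y^k$. Hence $(e^k)^TF(x^k)\ge\|e^k\|^2/\beta_k$. Together with (1), this gives, for both (2) and (3),
$$(e^k)^Tg^k\ge\eta\|e^k\|^2/\beta_k>0. \tag{6}$$
The case (2) shows that $F(y^k)\neq 0$. For $z\in H_k$, normality also gives $(g^k)^T(y^k-z)\ge0$, that is, $(g^k)^T(x^k-z)\ge(e^k)^Tg^k$. Since $\Pi_X$ is nonexpansive, expanding the square yields (4).

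Taking $z\in Y$, we see that $\{x^k\}$ is bounded and $\sum\sigma_k^2<\infty$. Moreover, $\|x^{k+1}-x^k\|\le2\sigma_k$. Since $\|e^k\|/\beta_k\le\|F(x^k)\|$, the $g^k$ are bounded, so (6) and $\beta_k\le1$ give $e^k\to0$. Finally, for (3) and a Lipschitz constant $L$, we have $\|g^k\|\le(L+1/\beta_k)\|e^k\|$. Then $\sigma_k\ge\eta\|e^k\|/(1+L)$, which proves (5). □

The next lemma collects standard consequences; compare Refs. 3–6.

**Lemma 2.2.** The cluster set $C$ is a continuum contained in $X^*$. If it is not a single point, then $C\cap Y=\emptyset$, $q\ge2$, and $C$ lies on a sphere $S$ of a $q$-dimensional affine subspace. If in addition $F$ is quasimonotone, then $C\subset Z$.

**Proof.** The set $C$ is connected because $x^{k+1}-x^k\to0$. Along a subsequence tending to a point outside $X^*$, the facts quoted above would keep $e^k$ away from zero. So $C\subset X^*$.

For $z\in Y$, the distance $\|x^k-z\|$ converges. Hence $C=\{z\}$ if $z\in C$, and in any case $C$ lies on a sphere centered at $z$. Intersecting these spheres for $\dim Y+1$ affinely independent points $z$ gives $S$. If $q\le1$, the intersection has at most two points, and $C$ is one point.

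Let $F$ be quasimonotone, and let $a\in X^*$ satisfy $F(a)\ne0$. For $w\in\operatorname{int}X$, we have $F(a)^T(w-a)>0$, and so $F(w)^T(w-a)\ge0$. By continuity, $a\in Y$. This proves the last assertion. □

## 3. Limit Orbits and Constant Width

In this section and the next, $F$ is quasimonotone and $\{x^k\}$ does not converge. We study the limits of pieces of the polygonal line through the iterates, a device familiar from stochastic approximation (Ref. 9). Since $F$ vanishes on $C$, only its direction carries information.

Put $u^k=F(y^k)/\|F(y^k)\|$. For $a\in C$, let $D(a)$ be the nonempty set of vectors $u$ such that $(a,u)$ is a cluster point of $\{(y^k,u^k)\}$. Define the closed convex set
$$K(a)=\{z\in X\mid u^T(a-z)\ge0\ \text{ for all }u\in D(a)\}.$$

**Lemma 3.1.** Let $a,b\in C$.

(i) Either $b\in K(a)$ or $a\in K(b)$.

(ii) If $w\in X$ and $F(w)^T(a-w)>0$, then $w\in K(a)$.

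(iii) $K(a)$ has interior points.

**Proof.** If (i) fails, there are $u\in D(a)$ and $u'\in D(b)$ with $u^T(b-a)>0$ and $u'^T(a-b)>0$. For suitable $j$ and $k$, both $F(y^j)^T(y^k-y^j)$ and $F(y^k)^T(y^j-y^k)$ are then positive. This contradicts quasimonotonicity.

In (ii), every $y^k$ near $a$ satisfies $F(w)^T(y^k-w)>0$, hence $(u^k)^T(y^k-w)\ge0$. Now pass to the limit.

Since $a\notin Y$, the points $w$ in (ii) form a nonempty relatively open subset of $X$. This proves (iii). □

An *orbit* is a curve $c$ in $C$, parametrized by arc length, such that for almost every $t$
$$c'(t)^T(z-c(t))\ge0,\qquad\text{for all }z\in K(c(t)). \tag{7}$$
It is *complete* if it is defined on all of $R$. Let $p:[0,\infty)\to X$ be the polygonal line through $x^0,x^1,\dots$, parametrized by arc length. Its length is infinite because the iterates do not converge.

**Lemma 3.2.**

(i) For $a\in C$ and $z\in\operatorname{int}K(a)$, there are $\epsilon>0$ and an open neighborhood $U$ of $a$ such that every orbit $c$ satisfies
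$$\frac{d}{dt}\|c(t)-z\|^2\le-\epsilon,\qquad\text{for almost every $t$ with }c(t)\in U. \tag{8}$$
The same holds for $p$ when $t$ is large.

(ii) There is $\ell_0>0$ such that every orbit is injective on intervals of length $\ell_0$.

(iii) Let the $c_i$ be complete orbits, or let $c_i=p(t_i+\cdot)$ with $t_i\to\infty$. Then a subsequence converges locally uniformly, and the limit becomes a complete orbit after an increasing change of parameter.

**Proof.** (i) Choose $\epsilon$ so that the closed ball $B(z,2\epsilon)$ lies in $K(a)$. Then $u^T(a-z)\ge2\epsilon$ for $u\in D(a)$. By compactness, $B(z,\epsilon)$ lies in $K(a')$ for all $a'\in C$ near $a$, and in $H_k$ for all large $k$ with $x^k$ near $a$.

For an orbit near $a$, (7) now gives $c'^T(z-c)\ge\epsilon$, and (8) follows. For $p$, apply (4) to all points of $B(z,\epsilon)$. This gives
$$(x^{k+1}-x^k)^T\big(z-\tfrac12(x^k+x^{k+1})\big)\ge\epsilon\|x^{k+1}-x^k\|.$$
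Thus $p'^T(z-p)\ge\epsilon/2$ on this segment, once it has length at most $\epsilon$.

(ii) Cover $C$ by finitely many neighborhoods $U_j$ as in (i), with data $z_j,\epsilon_j$. A sufficiently short arc lies in one $U_j$, and its distance from $z_j$ is strictly decreasing there.

(iii) By the Arzelà–Ascoli theorem, a subsequence converges to a 1-Lipschitz curve $c:R\to C$. Inequality (8), in integrated form, passes to the limit. At each point $t$ of differentiability, it gives (7) for $z\in\operatorname{int}K(c(t))$, and hence for all $z\in K(c(t))$. Applied to the finite cover, it also bounds $\|c'\|$ below by a positive constant. So the parametrization by arc length is a complete orbit. □

**Lemma 3.3.** Let $b(\cdot)$ be a complete orbit and $a\in C$. If there is no neighborhood of $\tau$ on which $\|b(\cdot)-a\|$ is nonincreasing, then $b(\tau)\in K(a)$.

**Proof.** There are times $\tau_i\to\tau$ at which (7) holds for $b(\cdot)$ and $b'(\tau_i)^T(a-b(\tau_i))<0$. Thus $a\notin K(b(\tau_i))$. By Lemma 3.1(i), $b(\tau_i)\in K(a)$, and $K(a)$ is closed. □

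Call a nonempty compact set $M\subset C$ *invariant* if each of its points lies on a complete orbit contained in $M$. By Lemma 3.2(iii), the following sets are invariant: $C$ itself, the sets of limit points of a complete orbit as $t\to\infty$ and as $t\to-\infty$, and the intersection of any chain of invariant sets. By Zorn's lemma, every invariant set contains a minimal one. A minimal set equals both limit sets of each complete orbit in it. It is therefore a continuum with more than one point.

**Theorem 3.1.** Suppose that $F$ is continuous and quasimonotone, that $Y\neq\emptyset$, and that a PC sequence, with direction (2) or (3), does not converge. Then every minimal invariant set has constant width. In particular, $C\subset Z$ contains a spherical continuum of constant width.

**Proof.** Let $M$ be minimal, let $c$ be a complete orbit in $M$, and put
$$f(a)=\max_{b\in M}\|a-b\|^2 .$$
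Take a time $t$ at which $c$ and $f\circ c$ are differentiable and (7) holds. Put $a=c(t)$. Choose a complete orbit $b(\cdot)$ in $M$ such that $b(0)$ is a point of $M$ farthest from $a$.

Let $\tau$ be the infimum of all $\tau'\le0$ such that $\|b(\cdot)-a\|^2=f(a)$ on $[\tau',0]$. It is finite, since $f(a)>0$ and $a$ is a limit point of $b(\cdot)$ at $-\infty$. If the distance to $a$ were nonincreasing near $\tau$, it would also be maximal just before $\tau$, contrary to the definition of $\tau$. By Lemma 3.3, $b(\tau)\in K(a)$.

The function $f(c(\cdot))-\|c(\cdot)-b(\tau)\|^2$ is nonnegative and vanishes at $t$. Hence, by (7),
$$(f\circ c)'(t)=2c'(t)^T(a-b(\tau))\le0 .$$
So the Lipschitz function $f\circ c$ is nonincreasing, and it has a limit as $t\to\infty$. Every point of $M$ is a limit point of $c$ at $+\infty$. Therefore $f$ is constant on $M$. □

## 4. Minty Sets of Codimension Two and Three

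When $q\le 3$, the sphere $S$ of Lemma 2.2 has dimension at most two. This covers all problems in $R^2$ and $R^3$.

**Theorem 4.1.** Under the assumptions of Theorem 3.1, if $q=2$, then $C$ is a circle.

**Proof.** Here $S$ is a circle. A complete orbit is locally injective, so it runs around $S$ in one direction at unit speed. Hence $C=S$. □

In the next two lemmas, $q=3$. The first is the Poincaré–Bendixson argument.

**Lemma 4.1.** Every minimal invariant set is a Jordan curve traced by a periodic orbit.

**Proof.** Let $c$ be a complete orbit in a minimal set $M$. We first show that $c$ is not injective. Suppose that it is.

Put $a=c(0)$, and take $z,\epsilon,U$ as in Lemma 3.2(i). On $S$, the function $h=\|\cdot-z\|^2$ is affine. By (8), it takes values on both sides of $h(a)$. So its level set through $a$ is a circle, which divides $S$ into an upper and a lower cap. Let $\Sigma\subset U$ be a short closed arc of this circle with midpoint $a$. Whenever $c$ meets $\Sigma$, it passes from the upper cap to the lower one.

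The orbit returns arbitrarily close to $a$. By (8), it therefore meets $\Sigma$ again. Let $t_1>0$ be the first such time, and let $\Sigma_0$ be the subarc from $a$ to $c(t_1)$. Then $J=c([0,t_1])\cup\Sigma_0$ is a Jordan curve. The lower side of $\Sigma_0$ borders one component $\Omega_1$ of $S\setminus J$, and the upper side borders the other, $\Omega_2$.

Near $c(t_1)$, the set $J\setminus\Sigma_0$ lies in the upper cap. Near $a$, it lies in the lower cap. Hence $c(t_1+\delta)\in\Omega_1$ and $c(-\delta)\in\Omega_2$ for small $\delta>0$. After $t_1$, the orbit cannot leave $\Omega_1$, since it avoids $c([0,t_1])$ and can reach $\Sigma_0$ only from the upper side. But $c(-\delta)\in M$ is a limit point of $c$ at $+\infty$, a contradiction.

Thus $c$ has a loop. By Lemma 3.2(ii), this loop contains a shortest one, which is a Jordan curve. Its periodic extension satisfies (7), so the curve is invariant and equals $M$. □

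We call these curves *cycles*.

**Lemma 4.2.** If $\Gamma$ is a cycle, then $\operatorname{dist}(\cdot,\Gamma)$ is nonincreasing along every orbit. In particular, it is constant on every cycle.

**Proof.** Let $c$ be an orbit and $V=\operatorname{dist}(\cdot,\Gamma)^2$. At most two points of $S$ are equidistant from all points of $\Gamma$, and $c$ visits them only at isolated times. Take any other time $t$ at which $c$ and $V\circ c$ are differentiable and (7) holds. Put $a=c(t)$.

Starting at a point of $\Gamma$ nearest to $a$, follow $\Gamma$ forward as long as the distance to $a$ stays minimal. Let $b$ be the last point reached. By Lemma 3.3, $b\in K(a)$. The function $V(c(\cdot))-\|c(\cdot)-b\|^2$ is nonpositive and vanishes at $t$. Hence $(V\circ c)'(t)=2c'(t)^T(a-b)\le0$. □

Lemma 4.2 concerns the limit orbits. It does not by itself prevent the iterates from drifting slowly back and forth across a band of cycles. This is excluded next.

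**Theorem 4.2.** Under the assumptions of Theorem 3.1, let $q=3$. Then $C$ contains a rectifiable spherical Jordan curve of constant width. If (5) holds, then $C$ equals this curve. In particular, this is so when $F$ is Lipschitz continuous on bounded sets and direction (3) is used.

**Proof.** The first assertion follows from Theorem 3.1 and Lemma 4.1. Assume (5), let $\Gamma_0$ be a cycle, and suppose that $C\ne\Gamma_0$.

*Part 1: There are uncountably many disjoint cycles.* Write $W=\operatorname{dist}(\cdot,\Gamma_0)$, and let $0<d<\max_CW$. Since $\liminf W(p(t))=0$ and $\limsup W(p(t))>d$, there are intervals $[s_i,t_i]$, with $s_i\to\infty$, such that
$$W(p(s_i))=d/2,\qquad W(p(t_i))=d,\qquad W\circ p\le d\ \text{ on }[s_i,t_i].$$
Pass to a subsequence along which $p(t_i+\cdot)$ converges to a curve $c$. By Lemmas 3.2(iii) and 4.2, $W(c(t))\ge d$ for $t\le0$. This forces $t_i-s_i\to\infty$, and so $W(c(t))=d$ for all $t\le0$. The limit set of $c$ at $-\infty$ contains a cycle on which $W=d$. Different values of $d$ give disjoint cycles.

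*Part 2: One of these cycles separates two others.* Otherwise, each of them would have a complementary component in $S$ that meets none of the others. These components would be pairwise disjoint, but $S$ does not contain uncountably many disjoint nonempty open sets. So there are cycles $\Gamma,\Gamma_+,\Gamma_-$ such that $\Gamma_+$ and $\Gamma_-$ lie in different components of $S\setminus\Gamma$.

*Part 3: The middle cycle is regular.* We show that $\Gamma$ has positive reach, in the sense of Ref. 10. After a similarity, $S$ is the unit sphere of a three-dimensional subspace.

Fix $b\in\Gamma$, and let $z_\pm$ be a point of $\Gamma_\pm$ nearest to $b$. By Lemma 4.2, $r_\pm=\|z_\pm-b\|$ is the distance between $\Gamma$ and $\Gamma_\pm$. It lies in $(0,2)$ and does not depend on $b$. The two caps $\{w\in S\mid\|w-z_\pm\|<r_\pm\}$ miss $\Gamma$. They lie in different components of $S\setminus\Gamma$ and are therefore disjoint. Write
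$$z_\pm=b\cos\theta_\pm+\nu_\pm\sin\theta_\pm,$$
where $\nu_\pm$ are unit tangent vectors of $S$ at $b$, and $\theta_\pm\in(0,\pi)$ do not depend on $b$. We must have $\nu_-=-\nu_+$, for otherwise a short move from $b$ in the direction $\nu_++\nu_-$ would enter both caps.

For $w\in\Gamma$, we have $z_\pm^T(w-b)\le0$ and $b^T(w-b)=-\|w-b\|^2/2$. Hence
$$|\nu_+^T(w-b)|\le\|w-b\|^2/(2\min\sin\theta_\pm).$$
Let $v$ be a unit tangent vector of $S$ at $b$ orthogonal to $\nu_+$. Then there is a constant $A$, independent of $b$, such that
$$\operatorname{dist}(w-b,\ \operatorname{span}v)\le A\|w-b\|^2,\qquad w\in\Gamma. \tag{9}$$

Let $c$ be the periodic orbit on $\Gamma$ with $c(0)=b$, and let $z\in\operatorname{int}K(b)$. By (8), for small $t\neq0$ the number $(c(t)-b)^T(z-b)$ has the sign of $t$ and modulus at least $\epsilon|t|/4$. In view of (9), the unit chords $(c(t)-b)/\|c(t)-b\|$ accumulate at both $v$ and $-v$ as $t\to0$. Consequently, if $b$ is a point of $\Gamma$ nearest to some $y\in R^n$, then $v^T(y-b)=0$. If also $\|y-b\|\le\delta:=1/(4A)$, then (9) gives
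$$(y-b)^T(w-b)\le\tfrac14\|w-b\|^2,\qquad w\in\Gamma. \tag{10}$$
In particular, $b$ is then the only nearest point.

*Part 4: The middle cycle traps the iterates.* Suppose that $\operatorname{dist}(y^k,\Gamma)\le\delta$, and let $b$ be the point of $\Gamma$ nearest to $y^k$. We claim that $b\in H_k$. If not, then $F(y^k)^T(a-y^k)>0$ for all $a$ near $b$, and Lemma 3.1(ii) gives $y^k\in K(a)$ for all such $a\in C$. By (7), the distance to $y^k$ is nonincreasing along $\Gamma$ near $b$. This contradicts the uniqueness of the nearest point.

For every $w\in\Gamma$, (10) and $x^k=y^k+e^k$ give
$$\|x^k-w\|^2\ge\|x^k-b\|^2-2\|e^k\|\,\|w-b\|+\tfrac12\|w-b\|^2\ge\|x^k-b\|^2-2\|e^k\|^2 .$$
Applying (4) with $z=b$, we obtain
$$\operatorname{dist}(x^{k+1},\Gamma)^2\le\operatorname{dist}(x^k,\Gamma)^2+2\|e^k\|^2. \tag{11}$$

Let $0<\epsilon'\le\delta/2$. By (5) and $\Gamma\subset C$, some index $k$ satisfies
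$$\operatorname{dist}(x^k,\Gamma)^2+2\sum_{j\ge k}\|e^j\|^2\le\epsilon'^2 .$$
By induction, for all $j\ge k$ we have $\operatorname{dist}(x^j,\Gamma)\le\epsilon'$ and $\operatorname{dist}(y^j,\Gamma)\le\delta$, and (11) remains valid. Since $\epsilon'$ is arbitrary, $C=\Gamma$. This contradicts $\Gamma_+\subset C$. □

**Corollary 4.1.** Let $F$ be continuous and quasimonotone, and let $Y\neq\emptyset$. Every infinite PC sequence converges to a solution in each of the following cases:

(i) $Z$ contains no spherical continuum of constant width;

(ii) $q=2$ and $Z$ contains no circle;

(iii) $q=3$ and $Z$ contains no rectifiable spherical Jordan curve of constant width.

**Remark 4.1.** Only the conclusions of Lemmas 2.1 and 2.2 were used in Sections 3 and 4, and the particular form of the decrease in (4) played no role. Consider the extragradient method (Ref. 11), $x^{k+1}=\Pi_X[x^k-\beta F(y^k)]$, with $F$ Lipschitz continuous and $0<\beta L<1$. It satisfies (4) with the decrease $(1-\beta^2L^2)\|e^k\|^2$, and hence also (5). So the results above hold for that method as well.

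## 5. Problems with Prescribed Cluster Sets

We first show that Lemma 2.2 cannot be improved without quasimonotonicity. The restriction $\Delta_1>1$ below includes the value $\gamma_k=1.95$ used in Ref. 1.

**Proposition 5.1.** Let $X=R^n$, $n\ge2$, and $\Delta_1>1$. Every continuum $C$ in the unit sphere is the cluster set of a PC sequence for some continuous $F$ with $0\in Y$.

**Proof.** Run through successively finer and denser finite chains in $C$, and subdivide the great-circle arcs between consecutive points finely enough. This gives unit vectors $\omega_k$ with cluster set $C$, $\omega_k^T\omega_{k+1}>0$, and $\sum\|\omega_{k+1}-\omega_k\|^2<\infty$. Put
$$x^k=\omega_k\prod_{j\ge k}\frac{1+2^{-j}}{\omega_j^T\omega_{j+1}},\qquad e^k=\frac{x^k-x^{k+1}}{\gamma_k},\qquad y^k=x^k-e^k .$$
Then $(e^k)^Tx>0$ on the segment $[x^k,x^{k+1}]$, and $y^k$ is interior to this segment. So the norms of $x^0,y^0,x^1,y^1,\dots$ decrease strictly to 1.

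Choose disjoint balls about these points such that $(e^k)^Tx>0$ on the two balls with index $k$. On those two balls, let $F$ be $e^k$ times a continuous bump function with values in $[0,1]$, equal to 1 at the center and 0 on the boundary. Elsewhere, let $F=0$. Then $F$ is continuous, since $e^k\to0$, and $F(x)^Tx\ge0$. The PC method has $\beta_k=\rho_k=1$ and generates $\{x^k\}$. □

The quasimonotone examples resemble the familiar spiralling gradient flows (Ref. 12). They have the form
$$F(x)=(\|x\|^2-1)^2G(x),\qquad G\in C^\infty,\qquad G(x)^Tx\equiv0. \tag{12}$$
Thus $0\in Y$. From now on, $X$ contains the ball $B(0,2)$, and $d_k=\|x^k\|^2-1$.

**Lemma 5.1.** Let $F$ be as in (12), and let $N$ be a compact set on which $G\ne0$. There are constants $\bar d,c_1,c_2>0$ with the following property. If $x^k\in N$ and $0<d_k\le\bar d$, then directions (2) and (3) coincide, $d_{k+1}>0$, and
$$x^{k+1}=x^k-\gamma_kd_k^2G(x^k)+O(d_k^4),\qquad c_1d_k^4\le d_k-d_{k+1}\le c_2d_k^4, \tag{13}$$
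uniformly. If $0<d_0\le\bar d$ and the iterates stay in $N$, then
$$d_k\to0,\qquad\sum_{j\ge k}d_j^4\le d_k/c_1,\qquad\sum_kd_k^2=\infty. \tag{14}$$

**Proof.** For small $d_k$, no projection is active. The point $y=x^k-F(x^k)$ satisfies $\|y\|^2-1=d_k+O(d_k^4)$ and $G(y)=G(x^k)+O(d_k^2)$. So $F(y)=F(x^k)+O(d_k^4)$. It follows that $\beta_k=1$, $y^k=y$, $g^k=F(y)$, and $\rho_k=1+O(d_k^2)$. This gives the first relation in (13).

Since $F(y)^Ty=0$, equality holds in (4) for $z=0$. Since $\sigma_k$ has exact order $d_k^2$, the second relation follows, and $d_{k+1}>0$ if $\bar d$ is small.

The first two assertions in (14) follow from (13). If $\sum d_k^2$ were finite, the inequality $d_{k+1}\ge d_k(1-c_2d_k^3)$ would keep $d_k$ away from zero. □

**Example 5.1.** Let $n=2m$ and $G(x)=Ax$. Here $A$ is block diagonal with blocks $\omega_i\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and the $\omega_i>0$ are rationally independent. The polynomial mapping (12) is a nonnegative multiple of a skew-symmetric linear mapping, so it is quasimonotone.

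Let $d_0>0$ be small, and put $T_k=\sum_{j<k}\gamma_jd_j^2$. By (13) and (14), $\exp(T_kA)x^k$ converges to a unit vector $\xi=x^0+O(d_0)$, while $T_k\to\infty$ with increments tending to zero. By Kronecker's theorem, $C$ is an $m$-dimensional torus whenever no block of $\xi$ vanishes, which is the case for an open set of starting points.

For $m=1$, this gives the circle of Theorem 4.1. For $m=2$, it shows that $C$ need not be a curve when $q=4$.

**Theorem 5.1.** Let $\Gamma$ be a $C^\infty$ 2-transnormal curve on the unit sphere of $R^3$, and let $X\supset B(0,2)$. There is a quasimonotone $C^\infty$ mapping $F$, with compact support and $0\in Y$, such that the PC sequence fails to converge for an open set of starting points. For one of these starting points, its cluster set is $\Gamma$.

**Proof.** Parametrize $\Gamma$ by arc length as $c(s)$, with period $P$. Put $v=c'$ and $\nu=c\times v$. The normal plane at $c(s)$ is $v(s)^\perp$. Let $s^*\in(s,s+P)$ be the parameter of its second intersection with $\Gamma$. Then $v(s^*)=\pm v(s)$.

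For fixed $s$, both $v(s)^Tc(t)$ and $v(t)^Tc(s)$ vanish exactly at $t=s$ and $t=s^*$, modulo $P$. They have opposite signs for $t$ just after $s$ and for $t$ just before $s+P$. Hence
$$[v(s)^Tc(t)]\,[v(t)^Tc(s)]\le0,\qquad\text{for all }s,t. \tag{15}$$
At a zero of $v(s)^Tc(t)$, its derivative in $t$ is $\pm1$, and $v(s)^T\nu(t)=0$. By compactness, there is a constant $A$ such that
$$|v(s)^T\nu(t)|\le A\,|v(s)^Tc(t)|,\qquad\text{for all }s,t. \tag{16}$$

For small $\delta$, the formula
$$x=r\,[c(s)\cos\ell+\nu(s)\sin\ell],\qquad|\ell|<\delta,\quad|r-1|<\delta,$$
defines smooth coordinates $(s,\ell,r)$ on a neighborhood $U$ of $\Gamma$. Since $\nu'$ is parallel to $v$, the vector $\partial x/\partial s$ is a positive multiple of $v(s)$. Take $\delta$ so small that $A\tan\delta<1$.

Let $\chi\ge0$ be smooth, with compact support in $U$, and equal to 1 where $|\ell|\le\delta/2$ and $|r-1|\le\delta/2$. Define $F$ by (12), with
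$$G(x)=-\chi(x)\,v(s(x))\ \text{ on }U,\qquad G=0\ \text{ elsewhere}.$$
Suppose that $F(x)^T(x'-x)>0$ and $F(x')^T(x-x')>0$. Then $x,x'\in U$. With $s=s(x)$ and $t=s(x')$, we have $v(s)^Tx'<0$ and $v(t)^Tx<0$. By (16), both $v(s)^Tc(t)$ and $v(t)^Tc(s)$ are negative, contrary to (15). So $F$ is quasimonotone.

Apply Lemma 5.1 with $N=\{|\ell|\le\delta/4,\ |r-1|\le\delta/4\}$. By (13), one iteration changes $\ell$ by $O(d_k^4)$ and increases $s$ by an amount of exact order $d_k^2$. Let $|\ell(x^0)|\le\delta/8$, and let $d_0>0$ be sufficiently small. By induction, the iterates stay in $N$, and
$$|\ell(x^k)-\ell(x^0)|=O(d_0)<\delta/8 .$$
By (14), $\ell(x^k)$ tends to a limit $\ell_\infty$, $r(x^k)\to1$, and $s$ increases without bound by steps tending to zero. So the cluster set is the closed curve $\{r=1,\ \ell=\ell_\infty\}$. This proves the first assertion.

Now fix $s(x^0)$ and $d_0$, and let $\ell(x^0)$ vary over $[-\delta/8,\delta/8]$. By (13), $d_k\to0$ uniformly. By (14), $\ell(x^k)\to\ell_\infty$ uniformly, so $\ell_\infty$ depends continuously on $\ell(x^0)$. It has opposite signs at the two ends of the interval. Hence $\ell_\infty=0$ for some starting point. □

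**Remark 5.1.** Noncircular curves of this kind exist. Project $(\cos\theta,\sin\theta,\epsilon\sin3\theta)$ radially onto the unit sphere. The resulting curve is centrally symmetric, so antipodal points have the same normal plane. For small $\epsilon\neq0$, each normal plane meets it only twice. Its parallel curves $\{\ell=\pm\pi/3\}$ have the same normal planes and are noncircular 2-transnormal curves of diameter 1.

**Corollary 5.1.** Let $\Gamma$ be a $C^\infty$ embedded closed curve on the unit sphere of $R^3$, with $\operatorname{diam}\Gamma<\sqrt2$. Then $\Gamma$ is the cluster set of a PC sequence for some continuous quasimonotone problem in $R^3$ with $Y\neq\emptyset$ if and only if $\Gamma$ has constant width.

**Proof.** If $\Gamma$ is such a cluster set, then by Theorems 4.1 and 4.2 it contains a Jordan curve of constant width. That curve must be $\Gamma$.

Conversely, let $\Gamma$ have constant width and angular diameter $\theta<\pi/2$. For $a\in\Gamma$, choose $a^*\in\Gamma$ at angular distance $\theta$ from $a$. A diameter is normal to $\Gamma$ at both ends, so $\operatorname{span}\{a,a^*\}$ is the normal plane at both points.

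Any third point $b\in\Gamma$ of this plane is within angle $\theta$ of both $a$ and $a^*$. So it lies strictly between them, that is, $b=\lambda a+\mu a^*$ with $\lambda,\mu>0$ and $\lambda+\mu>1$. Choosing $b^*\in\Gamma$ at angular distance $\theta$ from $b$, we get
$$\cos\theta=b^Tb^*\ge(\lambda+\mu)\cos\theta>\cos\theta,$$
a contradiction. Thus $\Gamma$ is 2-transnormal, and Theorem 5.1 applies. □

## 6. Discussion

The gap between the two conclusions of Theorem 3.2 of Ref. 1 is real, even for a polynomial quasimonotone mapping in the plane. Under quasimonotonicity, however, convergence can fail only when the zeros of $F$ contain a set of a very special shape.

Two points are not settled here. First, for $q\ge4$, and for $q=3$ without (5), we have proved only that $C$ contains a continuum of constant width. We do not know whether $C$ itself must have constant width. Example 5.1 suggests asking whether it is always a topological torus. Second, the converse in $R^3$ is proved only for smooth 2-transnormal curves. We have not decided which nonsmooth curves occur, such as spherical Reuleaux triangles, or whether a smooth cluster curve of angular diameter at least $\pi/2$ must be 2-transnormal.

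## References

1. SUN, D., *A Class of Iterative Methods for Solving Nonlinear Projection Equations*, Journal of Optimization Theory and Applications, Vol. 91, pp. 123–140, 1996.
2. ROBERTSON, S. A., *Generalized Constant Width for Manifolds*, Michigan Mathematical Journal, Vol. 11, pp. 97–105, 1964.
3. YE, M., and HE, Y., *A Double Projection Method for Solving Variational Inequalities without Monotonicity*, Computational Optimization and Applications, Vol. 60, pp. 141–150, 2015.
4. LIU, H., and YANG, J., *Weak Convergence of Iterative Methods for Solving Quasimonotone Variational Inequalities*, Computational Optimization and Applications, Vol. 77, pp. 491–508, 2020.
5. OSTROWSKI, A. M., *Solution of Equations in Euclidean and Banach Spaces*, Academic Press, New York, 1973.
6. BAUSCHKE, H. H., DAO, M. N., and MOURSI, W. M., *On Fejér Monotone Sequences and Nonexpansive Mappings*, Linear and Nonlinear Analysis, Vol. 1, pp. 287–295, 2015.
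7. DANIILIDIS, A., DAVID, G., DURAND-CARTAGENA, E., and LEMENANT, A., *Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications*, Journal of Geometric Analysis, Vol. 25, pp. 1211–1239, 2015.
8. DAFERMOS, C. M., and SLEMROD, M., *Asymptotic Behavior of Nonlinear Contraction Semigroups*, Journal of Functional Analysis, Vol. 13, pp. 97–106, 1973.
9. BENAÏM, M., HOFBAUER, J., and SORIN, S., *Stochastic Approximations and Differential Inclusions*, SIAM Journal on Control and Optimization, Vol. 44, pp. 328–348, 2005.
10. FEDERER, H., *Curvature Measures*, Transactions of the American Mathematical Society, Vol. 93, pp. 418–491, 1959.
11. KORPELEVICH, G. M., *The Extragradient Method for Finding Saddle Points and Other Problems*, Ekonomika i Matematicheskie Metody, Vol. 12, pp. 747–756, 1976.
12. PALIS, J., and DE MELO, W., *Geometric Theory of Dynamical Systems: An Introduction*, Springer, New York, 1982.
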